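# One-Sided Min-Max Correlation Clustering with Outliers: A Constant Approximation with Outlier Factor Exactly 2

Claude

*Autonomous unpublished manuscript*

**Abstract:** In min-max disagreements with outliers on one-sided complete bipartite graphs, every edge is marked "+" or "−". We may discard $r$ vertices from either side, and we cluster the rest so as to minimize the largest number of disagreements at a vertex of the first side. Ji, Li, Liang, and Zhang gave a bi-criteria bound whose disagreement factor diverges as the outlier factor decreases to 14. We ask where such a divergence must occur, and show that it need not occur at all. A deterministic polynomial-time algorithm discards at most $2r$ vertices and stays within an absolute constant factor of the optimum, even for weighted vertices. The constant is large: we prove $10^{10}$. Under the Unique Games Conjecture, no constant outlier factor below 2 is possible, whatever the disagreement factor. We also give a simple $(1/\delta,\,14/(3(1-2\delta)))$-bi-criteria approximation for every $\delta\in(0,1/2)$.

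**Key words:** min-max disagreements; outliers; bipartite graphs; bi-criteria approximation; LP-rounding

## 1 Introduction

Correlation clustering, introduced by Bansal et al. [1], partitions a graph with positive and negative edges. A disagreement is a positive edge between two clusters or a negative edge inside a cluster.

Puleo and Milenkovic [2] proposed minimizing the number of disagreements at the worst vertex. On complete graphs, their ratio of 48 was reduced to 7 [3], 5 [4], 4 [5], and 3 [6]. They also considered complete bipartite graphs in which only one side is measured, such as viewers rating films. For this one-sided problem, their ratio of 10 was reduced to 7 by Charikar et al. [3] and to 5 by Kalhan et al. [4].

Devvrit et al. [7] allowed $r$ outliers to be discarded, and obtained a $(6,6)$-bi-criteria approximation for the total number of disagreements on complete graphs. Here an $(\alpha,\beta)$-approximation discards at most $\alpha r$ vertices and loses a factor $\beta$ in the objective. Ji et al. [8] brought outliers into the min-max problem. For one-sided complete bipartite graphs, their Theorem 2 states the bound $(1/\delta,\,7/(1-14\delta))$ for $\delta\in(0,1/14)$. We know of no later bound for this problem.

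This bound becomes infinite as $\alpha$ decreases to 14. Such behavior is typical of threshold rounding, where the slack left by the threshold pays for the disagreements. It is natural to ask whether it belongs to the problem itself: *what is the smallest possible outlier factor, and must the disagreement factor diverge as that value is approached?*

We answer both parts for one-sided complete bipartite graphs.

(1) We give a simple $(1/\delta,\,14/(3(1-2\delta)))$-approximation for every $\delta\in(0,1/2)$ (Theorem 1). It improves the bound of Ref. [8] for every $\delta$. Without outliers, its ratio is $14/3$.

(2) Our main result removes the divergence: there is a $(2,10^{10})$-approximation (Theorem 2). We have not optimized the constant. Both algorithms are deterministic and allow vertex weights.

(3) Under the Unique Games Conjecture (UGC), no constant outlier factor below 2 is possible, even with additive error $|V|^{1-\varepsilon}$ (Theorem 3).

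To see what the endpoint gives, suppose that only measured vertices may be discarded, and that a fraction $1/2+\varepsilon$ of them can be clustered with at most $d$ disagreements each. We then cluster a fraction $2\varepsilon$ with $O(d)$ disagreements each, and the constant does not depend on $\varepsilon$. For small $\varepsilon$, any fixed outlier factor above 2 would permit discarding them all.

Several ingredients come from earlier work. Complementary thresholds on the two sides follow Lovász's rounding for covers of multipartite hypergraphs [9]. Comparing intersections and symmetric differences of neighborhoods is the approach of Refs. [5, 6]. Our fork inequality is a bipartite relative of the distinguisher weightings of Fiorini et al. [10] and Aprile et al. [11]. The latter paper gives a 2-approximation for cluster vertex deletion, which is the zero-disagreement case on complete graphs. The main work here is to tolerate disagreements without spending any slack in the number of outliers.

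Section 2 gives the definitions. Section 3 presents the relaxation and the simple algorithm. Section 4 proves the main result, Section 5 proves the lower bound, and Section 6 concludes.

## 2 One-Sided Min-Max Disagreements with Outliers

Let $G$ be a marked complete bipartite graph on $V=A\cup B$. We call the vertices of $A$ *rows* and those of $B$ *columns*. For a row $a$, let $N(a)$ be its set of positive neighbors. Row $a$ *separates* two columns if exactly one of them lies in $N(a)$. We write $x_+=\max\{x,0\}$.

**Definition 1 (The problem)** An instance consists of $G$, rational weights $w_v\ge0$ for $v\in V$, and a budget $r\ge 0$. A solution is a set $O\subseteq V$ of outliers together with a partition of the *kept* vertices $V\setminus O$. Its *value* is the largest number of disagreements between one kept row and the kept columns, or 0 if no row is kept. OPT is the smallest value of a solution with $w(O)\le r$.

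Unit weights give the problem of Ref. [8], since discarding more vertices never increases the value.

**Definition 2 (Bi-criteria approximation)** An $(\alpha,\beta)$-approximation is a polynomial-time algorithm that returns a solution with $w(O)\le\alpha r$ and value at most $\beta\cdot\mathrm{OPT}$.

A vertex can be protected from being discarded by giving it weight greater than $\alpha r$. Our results therefore also cover outliers restricted to one side.

We use one standard fact, which follows from the total unimodularity of bipartite incidence matrices.

**Lemma 1** Consider a weighted ground set and two families of subsets, each consisting of pairwise disjoint sets with integer capacities. If a vector $x$ with entries in $[0,1]$ respects all capacities, then we can find in polynomial time a subset that respects them and has weight at least $\sum_e w_ex_e$.

## 3 A Relaxation and a Simple Algorithm

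### 3.1 Formulation

We use the following variables.

(1) $Y_v$ indicates that $v$ is an outlier.

(2) $Z_{ab}$ indicates that row $a$ and column $b$ are kept and form a disagreement.

(3) For distinct rows, $M_{aa'}$ indicates that both are kept in the same cluster, and $S_{aa'}$ that both are kept in different clusters. These variables are symmetric in $a,a'$.

A *fork* consists of rows $a,a',a''$ and columns $b_1,b_2,b_3\in N(a)$ such that $a'$ separates $b_1$ from each of $b_2,b_3$, and $a''$ separates $b_2$ from $b_3$.

For an integer $d\ge0$, the program LP($d$) has all variables in $[0,1]$ and the following constraints. They range over all distinct rows $a,a',a''$, and in Formula (7) over all forks.

$$\sum_{v}w_vY_v\le r,\qquad \sum_{b}Z_{ab}\le d \tag{1}$$

$$M_{aa'}+S_{aa'}\ge 1-Y_a-Y_{a'} \tag{2}$$

$$Y_b+Z_{ab}+Z_{a'b}\ge S_{aa'}\qquad \forall b\in N(a)\cap N(a') \tag{3}$$

$$Y_b+Z_{ab}+Z_{a'b}\ge M_{aa'}\qquad \forall b\in N(a)\triangle N(a') \tag{4}$$

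$$\sum_{b\in N(a)\cap N(a')}(S_{aa'}-Y_b)_+\le 2d\,S_{aa'} \tag{5}$$

$$\sum_{\{i,j\}\subset\{a,a',a''\}}(M_{ij}+S_{ij})\ge 2-Y_a-Y_{a'}-Y_{a''} \tag{6}$$

$$2Y_a+Y_{a'}+Y_{a''}+\sum_{j=1}^3\left(Y_{b_j}+Z_{ab_j}+Z_{a'b_j}\right)+Z_{a''b_2}+Z_{a''b_3}\ge2 \tag{7}$$

Formula (5) becomes linear with one auxiliary variable per summand, so the program has polynomial size.

**Lemma 2** LP(OPT) is feasible.

**Proof** Take the indicators of an optimal solution. Formulas (1)–(4) are immediate. Formula (5) holds because each kept common neighbor of two kept rows in different clusters disagrees with one of them. If $k$ of three rows are kept, Formula (6) reads $\binom k2\ge k-1$.

For Formula (7), we may assume that $a$ is kept. Call $b_j$ *intact* if all terms involving it vanish. Intact columns lie in the cluster of $a$. Hence $a'$ is an outlier if $b_1$ and another column are intact, and $a''$ is an outlier if $b_2$ and $b_3$ are intact. With $k$ intact columns, the column terms contribute at least $3-k$ and the row terms at least $k-1$. ■

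From now on, $d\le\mathrm{OPT}$ is the least integer for which LP($d$) is feasible, and we fix a feasible solution.

### 3.2 Algorithm

**Algorithm 1** (parameter $\delta\in(0,1/2)$, with $s=1-2\delta$ and $e=d/s$)

1. For $\theta\in[0,\delta]$, consider keeping the rows with $Y_a\le\theta$ and the columns with $Y_b\le\delta-\theta$. Choose the $\theta$ that discards the least weight, and restrict all neighborhoods to kept columns.
2. Call a kept row *large* if $|N(a)|>4e$. Choose a maximal set of large rows, called centers, whose neighborhoods have pairwise symmetric differences of size greater than $2e$.
3. Open one cluster per center. Attach every other large row $a$ to a center $i$ with $|N(a)\triangle N(i)|\le2e$.
4. Attach each kept column $b$ to a center $i$ that minimizes $Z_{ib}$ subject to $b\in N(i)$, if there is one. All remaining kept vertices are singletons.

### 3.3 Theoretical analysis

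**Theorem 1** For every rational $\delta\in(0,1/2)$, Algorithm 1 is a $(1/\delta,\,14/(3(1-2\delta)))$-approximation on one-sided complete bipartite graphs.

**Proof** A uniformly random $\theta$ discards $v$ with probability at most $Y_v/\delta$. The best $\theta$ therefore discards weight at most $r/\delta$.

Let $i,j$ be centers with $I=N(i)\cap N(j)\neq\varnothing$, and put $I'=N(i)\triangle N(j)$. Let $f(b)=(Z_{ib}+Z_{jb})/s$ and $t=\min_{b\in I}f(b)$. Adding Formulas (2)–(4) gives $f(b)+f(b')\ge1$ for $b\in I$ and $b'\in I'$. Hence
$$2e\ge\sum_bf(b)\ge t|I|+(1-t)|I'|.$$
The right side is linear in $t$. It exceeds $2e$ at $t=0$, because $|I'|>2e$. It also exceeds $2e$ at $t=3/4$, because $2|I|+|I'|=|N(i)|+|N(j)|>8e$. Thus $t>3/4$.

It follows that $Z_{ib}>3s/8$ whenever a column $b\in N(i)$ goes to another center. Each center therefore has at most $8e/3$ disagreements. Every other large row has at most $8e/3+2e=14e/3$, and every remaining row has at most $4e$. ■

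With unit weights and $r=0$, we have $Y=0$. The same proof with $s=1$ then gives the ratio $14/3$.

**Remark** The relaxation of Ref. [8] cannot certify an outlier factor below 4. It uses a metric $X$, and requires $Y_a+Y_b+Z_{ab}$ to be at least $X_{ab}$ on positive edges and at least $1-X_{ab}$ on negative edges. Take $n$ rows, $n$ columns, unit weights, and $r=n/4$. Set $Y=1/8$ and $Z=0$. Let $X$ be $1/4$ on positive edges, $3/4$ on negative edges, and $1/2$ between distinct vertices of one side. This is feasible with value 0 for every labeling.

Now choose the labels at random. The probability that some $k$ rows and $k$ columns can be clustered without disagreement is at most $n^{2k}(2k)^{2k}2^{-k^2}$, which tends to 0 for $k=\lceil5\log_2n\rceil$. Value 0 then requires $n-O(\log n)=(4-o(1))r$ outliers.

## 4 Outlier Factor Exactly 2

### 4.1 Algorithm

Put $u_a=1/2-Y_a$. For $\tau\in[0,1/2]$, define
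$$A_\tau=\{a:u_a\ge\tau\},\qquad B_\tau=\{b:Y_b<\tau\},\qquad \Phi(\tau)=w\big(V\setminus(A_\tau\cup B_\tau)\big).$$
Then
$$\int_0^{1/2}\Phi(\tau)\,\mathrm d\tau=\sum_vw_v\min\{Y_v,1/2\}\le r. \tag{8}$$

Suppose first that $d=0$. By Formulas (2)–(4), any two rows of $A_\tau$ have equal or disjoint neighborhoods in $B_\tau$. So every $\tau$ gives a solution of value 0, and some $\tau$ has $\Phi(\tau)\le2r$. We assume $d\ge1$ below.

Now columns with $Y_b$ just below $\tau$ may cause many disagreements. We discard the troublesome ones, and recover their weight by keeping a sparse set of extra columns at a slightly smaller threshold. This passes a debt down through the thresholds. The thresholds near 0 are replaced by one solution, obtained by sampling rows, which pays the remaining debt.

We use the constants
$$T=\frac1{100},\qquad \ell=\frac T{300},\qquad D=20000d,\qquad h=\frac{3D}{\ell}=1.8\cdot10^9\,d.$$
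Let $\tau_k=T+k\ell$ for $k\ge-1$. The intervals $(\tau_k,\tau_{k+1}]$ with $0\le k<14700$ partition $(T,1/2]$. We call them *windows*.

**Algorithm 2**

1. For each window $k$, compute its atoms and its reserve $F_k$ (Section 4.2).
2. For each $\tau\in(T,1/2]$, construct a solution with outlier set $O_\tau$ (Section 4.2).
3. Construct one more solution, with outlier set $O_*$ (Section 4.3).
4. Return the solution whose outlier set is lightest.

Only polynomially many distinct solutions will arise in Line 2.

### 4.2 Large thresholds

Fix a window $k$. Let $R_k=A_{0.9\tau_{k-1}}$ and $U_k=B_{\tau_{k+1}}$.

**Lemma 3** We can find in polynomial time pairwise disjoint nonempty subsets of $U_k$, called *atoms*, with the following property. Each $a\in R_k$ is assigned a union $\widehat N(a)$ of at most two atoms such that
$$|(N(a)\cap U_k)\triangle\widehat N(a)|\le D.$$

**Proof** Let $E_a=\{b:Z_{ab}>T/20\}$, so that $|E_a|\le m:=2000d$. Say that a row $a\in R_k$ *splits* two columns of $U_k$ if it separates them and neither lies in $E_a$.

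No fork with rows in $R_k$ and columns in $U_k$ has all eight of its $Z$-terms at most $T/20$. Otherwise Formula (7) would give
$$3.6\tau_{k-1}\le2u_a+u_{a'}+u_{a''}\le3\tau_{k+1}+0.4T=3\tau_{k-1}+0.42T,$$
which is false since $\tau_{k-1}\ge T-\ell$.

For $a\in R_k$, let $N'(a)=(N(a)\cap U_k)\setminus E_a$. We define at most two *pieces* of $a$, each with an exceptional set.

- If no row of $R_k$ splits two columns of $N'(a)$, then $P=N'(a)$ is the only piece, and $E_P=E_a$. We omit it if it is empty.
- Otherwise, choose a row $a'\in R_k$ that does. The pieces are the nonempty sets $(N'(a)\setminus E_{a'})\cap N(a')$ and $(N'(a)\setminus E_{a'})\setminus N(a')$. Each has $E_P=E_a\cup E_{a'}$.

Every piece $P$ has two properties.

(i) No row splits two columns of $P$. In the first case this holds by definition. In the second, two such columns and a column of the other piece would give a fork of the excluded kind.

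(ii) Each column of $U_k\setminus(P\cup E_P)$ is split from every column of $P$. It is split by $a$ if it lies outside $N(a)$, and by $a'$ otherwise.

Suppose that pieces $P$ and $P'$ share a column. By (ii) for $P$ and (i) for $P'$, we have $P'\setminus P\subseteq E_P$. By symmetry, $|P\triangle P'|\le4m$.

Take a maximal family of pairwise disjoint pieces as the atoms. Replace each piece of $a$ by an atom that it meets, and let $\widehat N(a)$ be the union of these atoms. The error is at most $2m+2\cdot4m=D$. ■

The *level* $t_K$ of an atom $K$ is the largest $t\in[0,1]$ such that
$$\sum_{b\in K}(t-Y_b)_+\le3D.$$
From each atom, take the $h$ heaviest columns among those with $Y_b\ge\tau_{k-1}$, or all of these columns if there are fewer. The columns taken form the *reserve* $F_k$. We set $F_k=\varnothing$ beyond the last window.

**Property 1** Let $a,a'\in R_k$.

(1) $|N(a)\cap F_k|\le D+2h$.

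(2) If $K\subseteq\widehat N(a)\cap\widehat N(a')$ and $K'\subseteq\widehat N(a)\triangle\widehat N(a')$ are atoms, then $t_K+t_{K'}\ge u_a+u_{a'}$.

**Proof** Part (1) follows from Lemma 3. For part (2), all but at most $2D$ columns of $K$ lie in $N(a)\cap N(a')$. Formulas (1) and (3) give
$$\sum_{b\in K}(S_{aa'}-Y_b)_+\le2D+2d\le3D,$$
so $t_K\ge S_{aa'}$. In the same way, Formula (4) gives $t_{K'}\ge M_{aa'}$. Now apply Formula (2). ■

**Lemma 4** For each $\tau\in(T,1/2]$, we can construct a solution of value at most $2D+4h$. The outlier sets $O_\tau$ satisfy
$$\int_T^{1/2}w(O_\tau)\,\mathrm d\tau\le\int_T^{1/2}\Phi(\tau)\,\mathrm d\tau+\ell\,\big(w(F_0)+w(F_1)\big).$$

**Proof** Let $\tau$ lie in window $k$. Call an atom $K$ of this window *open* if $t_K<\tau$, and *closed* otherwise. Let $J_\tau$ be the set of columns in closed atoms with $\tau_{k-1}\le Y_b<\tau$. We keep the rows $A_\tau$ and the columns
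$$(B_\tau\setminus J_\tau)\cup F_{k+2}.$$
Every column of $F_{k+2}$ has $Y_b\ge\tau_{k+1}$. Thus $F_{k+2}$ is disjoint from $U_k\supseteq B_\tau$. Also, $A_\tau\subseteq R_k$, and $A_\tau\subseteq R_{k+2}$ if window $k+2$ exists.

For $a\in A_\tau$, consider the set of open atoms contained in $\widehat N(a)$. By Property 1-(2), any two of these sets are equal or disjoint. Rows with the same nonempty set form a cluster, together with the kept columns of those atoms. All other kept vertices are singletons.

A disagreement at $a$ involves a column of one of three kinds.

- Columns of $(N(a)\cap U_k)\triangle\widehat N(a)$. There are at most $D$.
- Kept columns in a closed atom $K\subseteq\widehat N(a)$. They have $Y_b<\tau_{k-1}$, so $t_K-Y_b>\ell$. There are at most $h$ in each of at most two atoms.
- Columns of $N(a)\cap F_{k+2}$. There are at most $D+2h$.

The value is therefore at most $2D+4h$.

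For the weight, let $b$ be a column of an atom $K$ with $Y_b\ge\tau_{k-1}$. Let $\ell x_b$ be the measure of the set of thresholds in window $k$ for which $b\in J_\tau$. Then $0\le x_b\le1$ and $\ell x_b\le(t_K-Y_b)_+$. The numbers $x_b$ in one atom thus sum to at most $h$, and so $\sum_b w_bx_b\le w(F_k\cap K)$. Summing over atoms gives
$$\int_{\tau_k}^{\tau_{k+1}}w(O_\tau)\,\mathrm d\tau\le\int_{\tau_k}^{\tau_{k+1}}\Phi(\tau)\,\mathrm d\tau+\ell\,w(F_k)-\ell\,w(F_{k+2}).$$
The reserve terms telescope over the windows. ■

### 4.3 Small thresholds

In this subsection, we discard all rows with $u_a\le0$ and all columns outside $B_{2T}$.

#### 4.3.1 Centers and couples

Scan the remaining rows in nonincreasing order of $u_a$. If $M_{ai}\ge3T$ for some existing center $i$, add $a$ to the *group* of one such center. Otherwise, make $a$ the center of a new group. Distinct centers thus satisfy $M_{ij}<3T$. The *core* of center $i$ is
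$$C_i=\{b\in N(i)\cap B_{2T}:Z_{ib}<3T\}.$$

**Lemma 5** Every row $a$ in the group of $i$ satisfies $u_a\le u_i$ and $|(N(a)\cap B_{2T})\triangle C_i|\le300d$. Every column lies in at most two cores.

**Proof** The scanning order gives $u_a\le u_i$. If $a\ne i$, Formula (4) gives $Z_{ab}+Z_{ib}>T$ for every $b\in B_{2T}\cap(N(a)\triangle N(i))$. There are at most $200d$ such columns. At most $d/(3T)<100d$ columns have $Z_{ib}\ge3T$.

If three cores shared a column, Formula (3) would give $S_{ij}<8T$ for each of the three pairs. The left side of Formula (6) would be below $33T<1/2$, while its right side exceeds $1/2$. ■

For a center $i$, let $\pi(i)$ be another center $j$ that maximizes $M_{ij}$. Put
$$\mu_i=M_{i\pi(i)},\qquad z_{ib}=Z_{ib}+Z_{\pi(i)b}.$$
Then $\sum_bz_{ib}\le2d$. If there is only one center, we put $\mu_i=0$, and all statements involving two centers are vacuous.

Centers $i,j$ form a *couple* if $\pi(i)=j$ and $\pi(j)=i$. Couples are pairwise disjoint. A couple and its two members are called *fused* if $M_{ij}\ge T$. For distinct centers, define
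$$\lambda_{ij}=\begin{cases}S_{ij},&\text{if }\{i,j\}\text{ is a couple},\\ \max\{(u_i+u_j)/2,\ \mu_i,\ \mu_j\},&\text{otherwise}.\end{cases}$$

**Lemma 6** (1) If $b\in C_i\setminus C_{\pi(i)}$, then $Y_b+z_{ib}\ge\mu_i$.

(2) If $\{i,j\}$ is not a couple and $b\in C_i\cap C_j$, then $Y_b+z_{ib}+z_{jb}\ge\lambda_{ij}$.

**Proof** For part (1), use Formula (4) if $b\notin N(\pi(i))$. Otherwise, $Z_{\pi(i)b}\ge3T>\mu_i$.

For part (2), put $\sigma=Y_b+z_{ib}+z_{jb}$. By Lemma 5, $b$ lies in no third core. If $\pi(i)\ne j$, part (1) gives $\sigma\ge\mu_i$. If $\pi(i)=j$, then $\pi(j)\neq i$, and part (1) gives $\sigma\ge\mu_j\ge M_{ij}=\mu_i$. By symmetry, $\sigma\ge\mu_j$ in all cases too.

In particular, $\sigma\ge M_{ij}$. Formula (3) gives $\sigma\ge S_{ij}$. Averaging and applying Formula (2) yields $\sigma\ge(u_i+u_j)/2$. ■

#### 4.3.2 Choosing the rows

Call a center *light* if $\max\{u_i,\mu_i\}<T/4$. Put $p_i=\min\{1,u_i/T\}$. Let $q_i=2p_i$ for a light center and $q_i=p_i$ otherwise. In both cases, $q_i\le\sqrt{p_i}$ and $q_i\le2u_i/T$.

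Choose random bits $X_i$ with $\mathbb E X_i=q_i$, and call $i$ *active* if $X_i=1$. Within a couple, choose the joint distribution with
$$\mathbb E[X_iX_j]=(q_i+q_j-1)_+.$$
The couples and the centers outside couples are sampled mutually independently. Define the *load*
$$L_i=\sum_{j}X_j\sum_{b\in C_i\cap C_j}\frac{z_{ib}}{\lambda_{ij}},$$
where $j$ ranges over the other centers that do not form a couple with $i$. Let $\Lambda=16d/T=1600d$. We keep center $i$, with its whole group, exactly when it is active and $L_i\le\Lambda$.

**Lemma 7** (1) Unless $\{i,j\}$ is a fused couple, $\mathbb E[X_iX_j]\le\lambda_{ij}/T$.

(2) The indicator that $i$ is kept is bounded below by a polynomial in $X$ of degree at most 2 whose expectation is at least $p_i$.

**Proof** If $\{i,j\}$ is not a couple, then
$$q_iq_j\le\sqrt{p_ip_j}\le\frac{u_i+u_j}{2T}\le\frac{\lambda_{ij}}T.$$
Now consider an unfused couple. If neither member is light, then $T(q_i+q_j-1)\le u_i+u_j-T$ and $M_{ij}<T$. If a member is light, then $T(q_i+q_j-1)\le u_i+u_j-T/2$ and $M_{ij}<T/4$. In both cases,
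$$T(q_i+q_j-1)\le u_i+u_j-M_{ij}\le S_{ij}.$$
This proves part (1).

For part (2), Lemma 5 shows that each column occurs at most once in $L_i$. If $i$ is not light, every $\lambda_{ij}$ in $L_i$ is at least $T/8$. Then $L_i\le\Lambda$ always holds, and we use the polynomial $X_i$.

If $i$ is light, we use $X_i(1-L_i/\Lambda)$. Each $j$ in $L_i$ has $q_j\le2u_j/T\le4\lambda_{ij}/T$, so $\mathbb E L_i\le8d/T=\Lambda/2$. Since $L_i$ is independent of $X_i$, the expectation is at least $q_i/2=p_i$. ■

#### 4.3.3 Choosing the columns

**Lemma 8** We can construct, deterministically and in polynomial time, a solution of value at most $10^{10}d$ whose outlier set satisfies
$$T\,w(O_*)\le\int_0^T\Phi(\tau)\,\mathrm d\tau-\ell\,\big(w(F_0)+w(F_1)\big).$$

**Proof** Fix a possible outcome of $X$. Each kept group starts its own cluster, except that the two groups of a fused couple share a cluster when both are kept.

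A *fault* at a kept center $i$ is a kept column that lies in exactly one of $C_i$ and the cluster of $i$. By Lemma 5, a row has at most $300d$ more disagreements than its center has faults.

Let $F=F_0\cup F_1\subseteq B_{2T}$. We divide $B_{2T}$ into four types, which do not depend on $X$.

*Type 1: columns outside $F$ that lie in $C_i\triangle C_j$ for some fused couple $\{i,j\}$.* Put $x_b=(1-Y_b/T)_+$. For a fused couple, $z_{ib}=z_{jb}$, and Lemma 6-(1) gives $x_b\le z_{ib}/T$ on $C_i\triangle C_j$. The sum of $x$ on this set is at most $200d$.

Each column lies in at most two such sets, which we call its first and second set. Apply Lemma 1 with capacity $200d$ for each set in each of the two roles. We obtain columns of total weight at least $\sum_bw_bx_b$, with at most $400d$ in each set. We keep these and discard the others. The discarded weight is at most $\sum_bw_b\min\{1,Y_b/T\}$.

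A kept column of this type lies in the core of at most one center that is not fused. It joins that center's cluster if the center exists and is kept. Otherwise it is a singleton. Faults arise only at fused centers $i$, and only from $C_i\triangle C_{\pi(i)}$. There are at most $400d$ per center.

*Type 2: other columns outside $F$ that lie in two cores $C_i,C_j$, where $\{i,j\}$ is not a fused couple.* Neither center is fused, since otherwise the column would be of Type 1. If at most one of the two centers is kept, we keep the column, in that center's cluster or as a singleton. This creates no fault.

If both are kept, call the column *contested*. In this case $\lambda_{ij}>0$ by Lemma 7-(1). Put $x_b=(1-Y_b/\lambda_{ij})_+$, and divide this amount between $i$ and $j$ as follows.

- If $\{i,j\}$ is not a couple, Lemma 6-(2) lets us give at most $z_{ib}/\lambda_{ij}$ to $i$ and at most $z_{jb}/\lambda_{ij}$ to $j$.
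- If it is a couple, divide the amount arbitrarily. By Formula (5), the total over $C_i\cap C_j$ is at most $2d$.

Each kept center receives at most $\Lambda+2d$. Apply Lemma 1 to the center–column pairs, with capacity 1 per column and $\Lambda+2d$ per center. This charges contested columns of total weight at least $\sum_bw_bx_b$ to one of their two centers each. A column charged to $i$ joins the cluster of $j$, and is a fault only at $i$. The other contested columns are discarded.

The discarded weight is at most
$$\sum_bw_bX_iX_j\min\{1,Y_b/\lambda_{ij}\},$$
where $i,j$ are the centers of $b$ and terms with $\lambda_{ij}=0$ are omitted. By Lemma 7-(1), the expectation is at most $\sum_bw_b\min\{1,Y_b/T\}$.

*Type 3: all other columns outside $F$.* Such a column lies in no core, or only in the core of one center that is not fused, or in both cores of a fused couple. We keep it in the cluster of its kept center or centers, or as a singleton if there is none. This creates no fault.

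*Type 4: columns of $F$.* Call a center *low* if $u_i<0.9T$. A low center is inactive with probability at least $1/10$. For $b\in F$, use the first rule that applies.

- If $b$ lies in both cores of a couple and at most one member is active, keep it. It joins that member's cluster if the member is kept, and is otherwise a singleton.
- If no active low center has $b$ in its core, keep it as a singleton.
- Otherwise, discard it.

The first rule creates no fault. The second creates faults only at centers that are not low. These centers belong to $R_0\cap R_1$, so by Property 1-(1) each receives at most $2D+4h$ faults.

At most two low centers have $b$ in their cores. If they form a couple, $b$ is kept with probability at least $1/10$. Otherwise their bits are independent, and $b$ is kept with probability at least $1/100$. Since $Y_b\ge T-\ell$ on $F$,
$$T\Pr[b\text{ is discarded}]\le T-3\ell\le\min\{T,Y_b\}-2\ell.$$

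Adding the four types, the value of the solution is at most
$$300d+400d+1602d+2D+4h<10^{10}d.$$

It remains to bound the outlier weight. For rows, use Lemma 7-(2) and $u_a\le u_i$. For columns, use the estimates above. The fate of a Type 4 column depends on at most two bits. Together these bound the outlier weight by a polynomial $\Psi(X)$ of degree at most 2, with
$$T\,\mathbb E\Psi\le\sum_{a\in A}w_a\big(T-\min\{T,(u_a)_+\}\big)+\sum_{b\in B}w_b\min\{T,Y_b\}-2\ell\,w(F).$$
This also accounts for the vertices discarded at the start of Section 4.3. The first two sums add up to $\int_0^T\Phi(\tau)\,\mathrm d\tau$, and $2w(F)\ge w(F_0)+w(F_1)$.

The bits form independent blocks of size at most two. The method of conditional expectations therefore finds a possible outcome with $\Psi(X)\le\mathbb E\Psi$ in polynomial time. ■

### 4.4 The bi-criteria ratio

**Theorem 2** Min-max disagreements with outliers on one-sided complete bipartite graphs has a deterministic $(2,10^{10})$-approximation, for arbitrary nonnegative rational vertex weights.

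**Proof** The case $d=0$ was settled in Section 4.1. For $d\ge1$, every solution considered by Algorithm 2 has value at most $10^{10}d\le10^{10}\,\mathrm{OPT}$. Adding Lemmas 4 and 8 and applying Formula (8), we get
$$T\,w(O_*)+\int_T^{1/2}w(O_\tau)\,\mathrm d\tau\le r.$$
The left side is half of a weighted average of the outlier weights. The lightest outlier set therefore has weight at most $2r$.

The solution of Lemma 4 changes only when $\tau$ crosses one of the numbers $u_a$, $Y_b$, $t_K$, or $\tau_k$. Hence the algorithm runs in polynomial time. ■

## 5 Optimality of the Outlier Factor

Khot and Regev [12] proved that, under the UGC, vertex cover is NP-hard to approximate within any constant below 2. A recent preprint [13] states the same bound without the conjecture. The following elementary reduction transfers either statement.

**Theorem 3** Fix $1\le\alpha<2$ and $\varepsilon\in(0,1)$. Suppose that a polynomial-time algorithm, on every unit-weight instance with $\mathrm{OPT}=0$, returns at most $\alpha r$ outliers and value at most $|V|^{1-\varepsilon}$. Then vertex cover has an $\alpha$-approximation. In particular, assuming the UGC and $\mathrm P\ne\mathrm{NP}$, there is no $(\alpha,\beta)$-approximation for any finite $\beta$.

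**Proof** Let $H$ be a graph on $n$ vertices, and put $g=(6n^2)^{\lceil1/\varepsilon\rceil}$. Create one row per vertex. For each vertex and each edge of $H$, create a bundle of $2n+2g+1$ columns. A vertex bundle is positive only to that vertex, and an edge bundle is positive only to the two endpoints. Then $|V|\le6n^2g$, so $|V|^{1-\varepsilon}\le g$.

Let $r$ be the size of a minimum vertex cover; we can try all values from 0 to $n$. Discarding such a cover leaves rows with disjoint neighborhoods, so $\mathrm{OPT}=0$. The algorithm discards at most $\alpha r\le2n$ vertices, and thus keeps more than $2g$ columns of every bundle.

Suppose that both endpoints of an edge are kept. If they lie in different clusters, each kept column of the edge bundle disagrees with one of them. If they lie in the same cluster, this holds for each kept column of either vertex bundle. In both cases, one endpoint has more than $g$ disagreements, a contradiction. The discarded rows therefore form a vertex cover of size at most $\alpha r$. ■

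## 6 Conclusion

Assuming the UGC and $\mathrm P\ne\mathrm{NP}$, the constant outlier factors that admit a constant disagreement factor on one-sided complete bipartite graphs are exactly those in $[2,\infty)$. The disagreement factor stays bounded on this whole interval. Two directions remain.

(1) The constant in Theorem 2 is far too large for practical use. What is the smallest disagreement factor attainable with $2r$ outliers?

(2) Our proof uses both the bipartition and the fact that columns are not measured. Does min-max disagreements with outliers on complete graphs also admit a $(2,O(1))$-approximation?
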